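# A BAHADUR REPRESENTATION WITH REMAINDER OF EXACT ORDER FOR QUANTILE SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

Portnoy obtained Bahadur representations for the separate linear segments of a quantile smoothing spline. These are sums over random sets of indices, and their accuracy depends on the unknown segment lengths. Here the whole spline is represented by a least squares spline, with the same total variation penalty, fitted to pseudo-responses built from the signs of the errors. We assume an equally spaced design, a quantile function with Lipschitz derivative, and i.i.d. errors whose density is positive and Lipschitz near the quantile. For a smoothing parameter of order $n^{1/5}$, the remainder is $O_p(n^{-3/5})$ at any given point and in root mean square, and no function of the signs improves this order. Uniformly, the remainder is $O_p(n^{-8/15}(\log n)^{5/3})$, which yields a Gaussian coupling. We also show that the segment covering a given point has length of exact order $n^{-1/5}$, and that the expected number of interpolated observations is $O(n^{1/5})$.

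*Key words and phrases.* Conditional quantiles, Bahadur representation, total variation penalty, trend filtering.

## 1. Introduction.

Inference for regression quantiles [Koenker and Bassett (1978)] rests largely on representations of the kind found by Bahadur (1966). The error of a sample quantile of $m$ observations is a scaled average of signs plus a remainder, and Kiefer (1967) showed that the remainder has exact order $m^{-3/4}$ in probability. Our purpose is to establish the corresponding fact for the quantile smoothing splines of Koenker, Ng and Portnoy (1994).

Fix $\tau\in(0,1)$ and consider the model

$$Y_i=g(x_i)+U_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{1.1}$$

where the $U_i$ are i.i.d. with distribution function $F$ and $F(0)=\tau$. Put $\psi(y)=\tau-I(y<0)$ and $\rho(y)=y\psi(y)$, and let $V$ denote total variation. A quantile smoothing spline $\hat g$ solves

$$\min_h\ \sum_{i=1}^n\rho(Y_i-h(x_i))+\lambda V(h'). \tag{1.2}$$

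As usual, $h$ is taken continuous and piecewise linear on $[0,1]$, with breakpoints among $x_2,\dots,x_{n-1}$.

Theorem 2.1 of Portnoy (1997) represents the level of $\hat g$ on a linear segment by a sum of the $\psi(U_i)$ over that segment. The remainder is $O_p(k^{-3/4}\log n)$ if the segment contains $k$ observations. Portnoy pointed out two obstacles to using this result. The range of summation is determined by $\hat g$ itself, and no lower bound on $k$ was available where $\hat g$ is convex or concave. For $\lambda$ of order $n^{1/5}$, he bounded the number of interpolated observations by $O_p(n^{11/15})$ and deduced uniform convergence at the rate $n^{-4/45}(\log n)^{1/2}$. His distribution theory concerns B-splines with fixed breakpoints.

The least squares version of (1.2) is the locally adaptive regression spline of Mammen and van de Geer (1997), now often called linear trend filtering [Tibshirani (2014)]. For the quantile version, Madrid Padilla and Chatterjee (2022) proved global risk bounds. Recent local theory has concentrated on the penalty $V(h)$, which gives piecewise constant fits. In that case Ghoshal and Chatterjee (2026) obtained an exact formula and pointwise risk bounds for quantile fits, and Ghoshal, Goswami and Chatterjee (2026) obtained non-Gaussian limits for least squares fits. Bahadur representations are known for local polynomial quantile estimates [Chaudhuri (1991)] and for splines with smooth losses and quadratic penalties [Shang and Cheng (2013)]. We know of none for (1.2) other than Portnoy's.

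We remove both obstacles by changing the leading term. Let $f_0$ be the error density at zero, write $\psi_i=\psi(U_i)$, and let $\tilde g$ be the unique piecewise linear solution of

$$\min_h\ \frac{f_0}{2}\sum_{i=1}^n\Big(g(x_i)+\frac{\psi_i}{f_0}-h(x_i)\Big)^2+\lambda V(h'). \tag{1.3}$$

This function depends on the errors only through their signs. The use of such pseudo-responses goes back to Cox (1983); see also Oh, Nychka and Lee (2007). Those papers give first-order global approximations for smooth score functions. We show that $\hat g-\tilde g$ has exact order $m^{-3/4}$, where $m\asymp(n\lambda)^{2/3}$ is not random. The result covers $\lambda$ of order $n^{1/5}$ and smaller values down to $n^{-1+\delta}$, for any $\delta>0$. Larger orders of $\lambda$ are not treated.

Two devices make it possible to avoid logarithmic losses. The first is to vary one error at a time, which bounds the interaction between the remainder and the fit without any entropy calculation. The second is to localize by a random weight that decreases only where the signs have forced breakpoints into $\tilde g$.

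Section 2 states the representation, and Section 3 gives preliminary local bounds. Section 4 treats segment lengths and Section 5 the interpolated observations. The proof of the representation is completed in Section 6.

## 2. The representation.

The following conditions are assumed throughout.

**F.** In a neighborhood of zero, $F$ has a Lipschitz density $f$, and $f_0=f(0)>0$.

**G.** The derivative $g'$ is Lipschitz on $[0,1]$.

**L.** For constants $\varepsilon>0$ and $A\ge1$, the integers $m=m_n$ and the smoothing parameter satisfy

$$n^{\varepsilon}\le m\le An^{4/5},\qquad A^{-1}m^{3/2}\le n\lambda\le Am^{3/2}.$$

Conditions F and G are weaker than those of Portnoy (1997). Call $\lambda$ *admissible* if it satisfies L. Unless a statement is said to hold for all admissible $\lambda$ at once, $\lambda$ is not random. Problem (1.2) may have several solutions, and $\hat g$ is any measurable choice among them, possibly randomized.

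**THEOREM 2.1.** *Assume model (1.1) and conditions* F, G *and* L.

(i) *For every nonrandom sequence of points $x\in[0,1]$,*

$$\hat g(x)=\tilde g(x)+O_p(m^{-3/4}),\qquad \hat g'(x)=\tilde g'(x)+O_p(nm^{-7/4}). \tag{2.1}$$

*Moreover,*

$$\Big\{\frac1n\sum_{i=1}^n(\hat g(x_i)-\tilde g(x_i))^2\Big\}^{1/2}=O_p(m^{-3/4}). \tag{2.2}$$

(ii) *There is $c>0$ such that, for all large $n$ and all functions $H_1,\dots,H_n$ of $(\psi_1,\dots,\psi_n)$,*

$$\frac1n\sum_{i=1}^nP\{|\hat g(x_i)-H_i|\ge cm^{-3/4}\}\ge c. \tag{2.3}$$

(iii) *There is $C$ such that, with probability tending to 1, for all admissible $\lambda$ and all solutions $\hat g$ at once,*

$$\sup_{0\le x\le1}|\hat g(x)-\tilde g(x)|\le Cm^{-2/3}(\log n)^{5/3}. \tag{2.4}$$

**COROLLARY 2.1.** *Under the same conditions, on a suitable probability space there are i.i.d. $N(0,\tau(1-\tau))$ variables $Z_i$ such that part* (iii) *remains true when $\psi_i$ is replaced by $Z_i$ in (1.3).*

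**REMARKS.** (i) For $\lambda\asymp n^{1/5}$ we have $m\asymp n^{4/5}$. The remainders in (2.1) are then $n^{-3/5}$ and $n^{-2/5}$, and that in (2.4) is $n^{-8/15}(\log n)^{5/3}$. The usual estimation rates for $g$ and $g'$ are $n^{-2/5}$ and $n^{-1/5}$.

(ii) The $H_i$ in (2.3) may use $g$, $F$ and $\lambda$. Thus no leading term based on the signs, linear or not, has remainder $o_p(m^{-3/4})$ in root mean square or along every sequence of points. We do not claim that the exponent in (2.4) is sharp.

(iii) Part (iii) applies to any data-driven $\lambda$ confined to the admissible range. An example is the truncated information criterion suggested in Section 4 of Portnoy (1997).

We now fix notation and record the gradient conditions. The positive constants $c$ and $C$ depend only on the quantities in F, G and L, and $n$ is always large. Write $\nabla v_i=v_{i+1}-v_i$ and $Dv_i=v_{i+1}-2v_i+v_{i-1}$. A *dual vector* is a sequence $z$ on the integers that vanishes outside $\{2,\dots,n-1\}$. It satisfies $\sum_{i=1}^nv_iDz_i=\sum_{j=2}^{n-1}z_jDv_j$ for all $v\in\mathbb R^n$.

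Put $\Lambda=n\lambda$, $\hat u_i=\hat g(x_i)-g(x_i)$ and $\tilde u_i=\tilde g(x_i)-g(x_i)$. Let $\gamma_j$ be the second differences of $g(x_j)$, so that $|\gamma_j|\le Cn^{-2}\le Cm^{-5/2}$. In terms of $u$, the penalty is $\Lambda\sum|Du_j+\gamma_j|$. Hence each of the two fits has a dual vector $z$ with

$$Dz_i=a_i,\qquad |z_j|\le\Lambda,\qquad z_j(Du_j+\gamma_j)=\Lambda|Du_j+\gamma_j|, \tag{2.5}$$

where, respectively,

$$\tau-I(U_i\le\hat u_i)\le\hat a_i\le\tau-I(U_i<\hat u_i),\qquad \tilde a_i=\psi_i-f_0\tilde u_i .$$

Define

$$d=\hat u-\tilde u,\qquad w=\hat z-\tilde z,\qquad R_i=\hat a_i-\psi_i+f_0\hat u_i .$$

Subtracting the two versions of (2.5) gives

$$Dw_i=R_i-f_0d_i,\qquad w_jDd_j\ge0. \tag{2.6}$$

Three elementary facts will be used repeatedly. For an interval $J$ of indices, let $[v]_J$ be the largest value of $|\sum_{i\in J'}v_i|$ over subintervals $J'\subset J$. Summation by parts gives

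$$\Big|\sum_{J}\phi_iv_i\Big|\le[v]_J\Big(\max_J|\phi|+\sum|\nabla\phi|\Big), \tag{2.7}$$

with differences taken within $J$. Next,

$$D(\chi v)_j=\chi_jDv_j+\nabla\chi_j\nabla v_j+\nabla\chi_{j-1}\nabla v_{j-1}+v_jD\chi_j. \tag{2.8}$$

Finally, the *hat* $\phi$ with nodes $s<j<t$ equals 1 at $j$, vanishes outside $(s,t)$ and is linear between the nodes. It satisfies

$$\sum_i\phi_iDz_i=\frac{z_s-z_j}{j-s}+\frac{z_t-z_j}{t-j},\qquad \sum_i\phi_i^2\ge\frac23\sum_i\phi_i. \tag{2.9}$$

## 3. Local bounds.

Divide $\{1,\dots,n\}$ into consecutive blocks $B_1,B_2,\dots$, each with between $m$ and $2m$ indices. Let $B^+$ be the block $B$ together with its neighboring indices in $\{1,\dots,n\}$. With all differences taken within $B^+$, set

$$\|u\|_B=m^{1/2}\max_{B^+}|u|+m^{3/2}\Big(\max|\nabla u|+\sum|Du|\Big).$$

Let $T_b$ be the supremum of $1\vee\|\hat u\|_{B_b}\vee\|\tilde u\|_{B_b}$ over all admissible $\lambda$ and all solutions.

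**LEMMA 3.1.** *For every $b$ and $1\le t\le m^{1/4}$, we have $P(T_b>Ct^2)\le Ce^{-ct}$.*

**PROOF.** Fix a block $b_0$ and an index $i_0$ in it. Put

$$\chi_i=\exp\{-(1+(i-i_0)^2/m^2)^{1/2}\},\qquad t_b=\min(t+|b-b_0|,m^{1/4}),\qquad s_b=t_bm^{-1/2},$$

and $\bar\chi_b=\max_{B_b}\chi$. Then $|\nabla\chi|\le C\chi/m$ and $|D\chi|\le C\chi/m^2$. Both $\bar\chi_b$ and $t_b$ change by bounded factors between adjacent blocks. For $u=\hat u$ or $\tilde u$, let

$$\alpha_b=m^{-1/2}\sum_{B_b}|u|,\qquad \beta_b=m^{1/2}\sum|\nabla u|,\qquad \omega_b=m^{3/2}\sum|Du|,$$

with differences within $B_b^+$. Write $\alpha_b^+=\alpha_{b-1}+\alpha_b+\alpha_{b+1}$, omitting absent blocks.

On any interval of $q\ge3$ indices,

$$\max|\nabla u|\le Cq^{-2}\sum|u|+\sum|Du|.$$

Indeed, either $\nabla u$ changes sign, or $u$ is monotone and $\min|\nabla u|\le Cq^{-2}\sum|u|$. Apply this to $B_b^+$, and also to pieces of $B_b^+$ with about $mt_b^{-1/2}$ indices. We get

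$$\|u\|_{B_b}\le C(\alpha_b^++\omega_b),\qquad t_b^{1/2}\beta_b\le C(t_b\alpha_b^++\omega_b). \tag{3.1}$$

By (2.5), $z_jDu_j\ge\Lambda|Du_j|-2\Lambda|\gamma_j|$. Therefore (2.8) yields

$$\sum_i\chi_iu_ia_i=\sum_jz_jD(\chi u)_j\ge\sum_b\bar\chi_b\{c\omega_b-C(\alpha_b+\beta_b+1)\}. \tag{3.2}$$

For an upper bound, let $u^+$ and $u^-$ be the positive and negative parts of $u$. For $s>0$, monotonicity of $\psi$ gives

$$\hat u_i\hat a_i\le\hat u_i^+\psi(U_i-s)-\hat u_i^-\psi(U_i+s)+sI(|U_i|\le s).$$

For the least squares fit,

$$\tilde u_i\tilde a_i\le\tilde u_i\psi_i-f_0s|\tilde u_i|+f_0s^2 .$$

Use $s=s_b$ on $B_b$. By F, $E\psi(U_i-s_b)\le-cs_b$ and $E\psi(U_i+s_b)\ge cs_b$.

Let $\eta>0$ be a small constant. Consider the event that, for every $b$, at most $Cms_b$ errors in $B_b$ have $|U_i|\le s_b$, and that $[\xi]_{B_b}\le\eta(mt_b)^{1/2}$ when $\xi_i$ is the centered version of $\psi_i$, $\psi(U_i-s_b)$ or $\psi(U_i+s_b)$. By Bernstein's inequality and Hoeffding's maximal inequality, it fails with probability at most

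$$C\sum_be^{-c\eta^2t_b}\le C'e^{-c't}.$$

Here $C'$ and $c'$ depend on $\eta$, and we used $m\ge n^\varepsilon$. The event does not involve $\lambda$. On it, (2.7) gives

$$\sum_i\chi_iu_ia_i\le\sum_b\bar\chi_b\{-ct_b\alpha_b+C\eta t_b^{1/2}(\alpha_b+\beta_b)+Ct_b^2\}. \tag{3.3}$$

We may assume $t\ge\eta^{-2}$, since smaller $t$ are covered by enlarging the constant in the lemma. Let $Q=\sum_b\bar\chi_b(\omega_b+t_b\alpha_b)$. Then (3.1)–(3.3) imply $Q\le C\eta Q+Ct^2$, with $C$ independent of $\eta$. For small $\eta$ this gives $Q\le Ct^2$, and (3.1) finishes the proof. □

In particular, $\sup|\hat g-g|=O_p(m^{-1/2}(\log n)^2)$. We have not tried to optimize this logarithm.

The lemma also lets us modify the tails of $F$. Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. Fix $\kappa>0$ such that $f$ is Lipschitz and positive on $[-2\kappa,2\kappa]$. Redraw each error outside $[-\kappa,\kappa]$, keeping it on the same side of that interval, so that the new errors are i.i.d. with a compactly supported Lipschitz density. The signs, and hence $\tilde g$, are unchanged.

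The old and new objectives (1.2) differ by a constant on the cube $\max|u_i|\le\kappa$. By Lemma 3.1 with $t=m^{1/5}$, all solutions of both problems lie inside this cube, except on a negligible event. Off that event the solution sets coincide. *It therefore suffices to prove our theorems for a compactly supported Lipschitz density, which we assume from now on.*

Comparison with the objective at $u=0$ now gives $\max(|\hat u_i|,|\tilde u_i|)\le Cn$. Together with Lemma 3.1, this shows that

$$ET_b^q\le C_q\qquad\text{for every }q. \tag{3.4}$$

We turn to the partial sums of $R$. Let $\nu_i(u)$ denote either $I(U_i\le u_i)-F(u_i)$ or its version with strict inequality.

**LEMMA 3.2.** *Let $J$ be an interval of $k$ indices in a block $B$. Let $T\ge1$, $\mu_0=Tkm^{-1/2}$ and $0<\mu\le\mu_0$. Define*

$$Z=\sup\Big\{[\nu(u)-\nu(u')]_J:\ \|u\|_B\vee\|u'\|_B\le T,\ \sum_J|u_i-u_i'|\le\mu\Big\}.$$

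*For $y>0$, with probability at least $1-2e^{-y}$,*

$$Z\le C\{(\mu_0\mu)^{1/4}+(\mu_0/\mu)^{1/2}+(\mu y)^{1/2}+y\}.$$

**PROOF.** We use the bracketing inequality for independent summands [Massart (2007), Theorem 6.8; see also van de Geer (2000), Chapter 8]. Suppose that a class of arrays $(\xi_i(U_i))$ has $|\xi_i|\le1$ and $\sum E\xi_i^2\le\sigma^2$. Suppose that for each $s$ it is covered by $e^{H(s)}$ uniformly bounded brackets with $\sum E(\xi_i^{\rm upper}-\xi_i^{\rm lower})^2\le s^2$. Then, with probability at least $1-2e^{-y}$,

$$\sup\Big|\sum(\xi_i-E\xi_i)\Big|\le C\Big\{\int_0^\sigma H(s)^{1/2}ds+H(\sigma)+\sigma y^{1/2}+y\Big\}.$$

Here the arrays are differences of indicators restricted to a subinterval of $J$, and $\sigma^2=C\mu$. Rescale $J$ to $[0,1]$. The interpolant of $m^{1/2}u/T$ is a difference of two convex functions with bounded values and bounded Lipschitz constants. Such functions have a sup norm $\delta$-net of logarithmic size $C\delta^{-1/2}$ [Bronshtein (1976)]. Shifting the net elements up and down brackets both versions of the indicators.

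To handle the subinterval, split $J$ into $O(1/\delta)$ cells, each a singleton or of size at most $\delta k$. On the at most two cells that are partly covered, use the bracket $\pm I(|U_i|\le Tm^{-1/2})$. The resulting brackets have squared size at most $C\delta\mu_0$. Thus $H(s)\le C\mu_0^{1/2}/s$ for $s\le\sigma$, and the result follows. □

Up to an error $C\hat u_i^2$, the value $R_i$ lies between the two versions of $\nu_i(0)-\nu_i(\hat u)$. Take $\mu=\mu_0$ and $u'=0$. On $\{T_b\le T\}$ we obtain $[R]_J\le Z+CT^2$, and for $y\ge1$ we have $Z\le C((\mu_0y)^{1/2}+y)$ with probability at least $1-2e^{-y}$. Splitting according to the dyadic size of $T_b$, and using (3.4) and the Cauchy–Schwarz inequality, gives

$$E[R]_{B_b}^4\le Cm. \tag{3.5}$$

Alternatively, take $T=C(\log n)^2$ and $y=3\log n$. With probability tending to 1, for all admissible $\lambda$ and all solutions,

$$\max_bT_b\le C(\log n)^2,\qquad [R]_J\le C(\log n)^{3/2}m^{-1/4}|J|^{1/2}, \tag{3.6}$$

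for every interval $J$ within a block with $|J|\ge m^{2/3}$.

## 4. Breakpoints and segment lengths.

We first show that the signs in one block can force breakpoints there, whatever happens elsewhere. Let $i_b$ be the first index of $B_b$. For $k=1,2,3$, let $J_{bk}$ consist of the indices $i$ with $(2k-1)/7\le(i-i_b)/m\le2k/7$.

**LEMMA 4.1.** *There are events $\mathcal G_b$, determined by the signs in $B_b$, with $P(\mathcal G_b)\ge c$ and the following properties. On $\mathcal G_b$ there are indices $j_k\in J_{bk}$, determined by $(\psi_1,\dots,\psi_n)$, such that*

$$w_{j_1}\le0,\qquad w_{j_2}\ge0,\qquad w_{j_3}\le0. \tag{4.1}$$

*Also on $\mathcal G_b$, $\sum_{J_{b2}}|\tilde u_i|\ge cm^{1/2}$, and $\hat g$ has a breakpoint in $B_b$ provided that $[R]_{B_b}\le m^{1/2}$.*

**PROOF.** Choose nonzero smooth functions $\varphi_k\ge0$ supported inside $((2k-1)/7,2k/7)$. Put

$$\Phi^k_j=m^2\varphi_k((j-i_b)/m),\qquad X_k=m^{-1/2}\sum_i\psi_iD\Phi_i^k .$$

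By (2.5), $|\sum a_iD\Phi_i^k|\le\Lambda\sum|DD\Phi^k_j|\le Cm^{1/2}$. Also $\sum\Phi^k_j|\gamma_j|\le Cm^{1/2}$. Consequently

$$X_k=f_0m^{-1/2}\sum_i\tilde u_iD\Phi_i^k+O(1)=f_0m^{-1/2}\sum_j\Phi_j^k(D\tilde u_j+\gamma_j)+O(1), \tag{4.2}$$

with deterministic bounds on the error terms. By (2.7), the same holds for $\hat u$ if $[R]_{B_b}\le m^{1/2}$.

Let $\mathcal G_b=\{X_1>K,\ X_2<-K,\ X_3>K\}$ for a large constant $K$. The $X_k$ are independent and have nondegenerate normal limits, so $P(\mathcal G_b)\ge c$. On $\mathcal G_b$, (4.2) shows that the slope of $\tilde g$ increases at some $j_1\in J_{b1}$, decreases at some $j_2\in J_{b2}$ and increases at some $j_3\in J_{b3}$. At these indices $\tilde z$ equals $\Lambda,-\Lambda,\Lambda$. Since $|\hat z|\le\Lambda$, (4.1) follows. The other two assertions follow directly from (4.2), because $|D\Phi^k|\le C$. □

In the other direction, breakpoints are unlikely to fall close to a prescribed point.

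**PROPOSITION 4.1.** *Let $\pi_n(i,\delta)$ be the probability that $\hat g$ or $\tilde g$ has a breakpoint $x_j$ with $|j-i|\le\delta m$. Then*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\max_i\pi_n(i,\delta)=0.$$

**PROOF.** It suffices to show that $\pi_n(i,\delta_n)\to0$ for any sequences $i=i(n)$ and $\delta_n\to0$. By reflection we may assume $i\le(n+1)/2$. If $x_j$ is a breakpoint, then $\varsigma z$ has a maximum at $j$ for some $\varsigma\in\{-1,1\}$. The identity

$$z_{j+k}-z_j=k(z_j-z_{j-1})+\sum_{q=j}^{j+k-1}(j+k-q)a_q$$

then shows that $\varsigma\sum_{q=j}^{j+k-1}(j+k-q)a_q\le0$ for $1\le k\le m$.

Substitute $\hat a=\psi-f_0\hat u+R$ or $\tilde a=\psi-f_0\tilde u$, and divide by $m^{3/2}$. Let $W_n(t)=m^{-1/2}\sum_{i\le q<i+tm}\psi_q$. By (3.5), the terms in $R$ contribute $o_p(1)$. Moving the starting index from $j$ to $i$ also costs $o_p(1)$, uniformly in $|j-i|\le\delta_nm$. A breakpoint in this range therefore implies

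$$\varsigma\int_0^sW_n(t)\,dt\le CTs^2+o_p(1)\qquad\text{uniformly in }0\le s\le1, \tag{4.3}$$

where $T=O_p(1)$ is the largest $T_b$ among the blocks involved.

By Donsker's theorem, $W_n$ converges to a nonzero multiple $W$ of Brownian motion. For fixed $K$ and $\varsigma$, the paths with $\varsigma\int_0^sW\le Ks^2$ for all $s\le1$ form a closed set. This set has probability zero. Indeed, $P(\varsigma\int_0^sW>Ks^2)\to1/2$ as $s\downarrow0$, so by Blumenthal's zero–one law the inequality almost surely fails for arbitrarily small $s$. The portmanteau theorem and tightness of $T$ show that (4.3) has probability tending to zero. □

**THEOREM 4.1.** *Assume model (1.1) and conditions* F, G *and* L. *For a nonrandom sequence $x\in[0,1]$, let $L_n$ be the length of a maximal linear segment of $\hat g$ containing $x$. Then both $nL_n/m$ and $m/(nL_n)$ are $O_p(1)$.*

**PROOF.** Proposition 4.1 gives the lower bound on $L_n$. The events $\mathcal G_b$ are independent. By Lemma 4.1 and (3.6), any $K$ given blocks are all free of breakpoints with probability at most $(1-c)^K+o(1)$. Applying this on each side of $x$ gives the upper bound. □

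No distinction between convex, concave and other parts of $\hat g$ is needed. Very short segments may exist, but a given point is unlikely to lie in one.

## 5. Varying one error: interpolated observations.

Relations (2.6) imply $f_0\sum d_i^2\le\sum d_iR_i$, so the main task is to bound the last sum. Were $\hat u_i$ and $d_i$ independent of $U_i$, each term would have very small mean. The next lemma measures their dependence on $U_i$ by a covariance with $\psi_i$. This is in the spirit of covariance formulas for degrees of freedom [Meyer and Woodroofe (2000); Li, Liu and Zhu (2007)].

**LEMMA 5.1.** *Let $B=B_b$. Let $\chi_i\in[0,1]$, $i\in B$, be monotone in $i$ and determined by the errors outside $B$, and put $\bar\chi=\max_B\chi_i$. Then*

$$E\sum_{i\in B}\chi_id_iR_i\le Cm^{-1/2}(E\bar\chi^2)^{1/2}. \tag{5.1}$$

*Moreover,*

$$\sum_{i\in B}P(\hat g(x_i)=Y_i)\le C. \tag{5.2}$$

**PROOF.** (i) Let $\underline u_i$ and $\overline u_i$ be the smallest and largest values of $\hat u_i$ over all solutions for the given $\lambda$. Put $v_i=(\underline u_i,\overline u_i,\tilde u_i)\in\mathbb R^3$. Pointwise maxima and minima preserve Lipschitz bounds, so within $B$,

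$$|v_i|\le CT_bm^{-1/2},\qquad |v_{i+1}-v_i|\le CT_bm^{-3/2}. \tag{5.3}$$

Fix $i$ and all errors except $U_i=y$, and let $E_i$ denote the corresponding conditional expectation. Remove the $i$th loss term from (1.2) and minimize subject to $u_i=t$. This defines a finite convex function $G(t)$ that does not depend on $y$. The possible values of $\hat u_i$ are the minimizers of $G(t)+\rho(y-t)$. With $G'_\pm$ the one-sided derivatives, define the extended real numbers

$$l^-=\inf\{t:G_+'(t)\ge\tau-1\},\qquad l^+=\sup\{t:G_-'(t)\le\tau-1\},$$

and define $r^-,r^+$ in the same way with $\tau$ in place of $\tau-1$. Then $l^-\le l^+\le r^-\le r^+$, and the subgradient condition gives

$$\underline u_i=\max(l^-,\min(y,r^-)),\qquad \overline u_i=\max(l^+,\min(y,r^+)). \tag{5.4}$$

Also, $\tilde u_i$ takes one value $\tilde l$ for $y<0$ and one value $\tilde r$ for $y\ge0$. Subtracting the gradient conditions for these two cases shows that $\tilde l\le\tilde r$.

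Let $M=M_i$ be the largest absolute value of these six numbers. By (5.4), $|v_i|\ge\min(M,\kappa)$ either for all $y>\kappa$ or for all $y<-\kappa$. Both ranges have positive probability. Hence (3.4) and (5.3) give

$$E\min(M,\kappa)^q\le CE|v_i|^q\le C_qm^{-q/2}. \tag{5.5}$$

In particular, $\{M>\kappa\}$ is negligible. Since $|d_iR_i|\le Cn^2$, the Cauchy–Schwarz inequality shows that its contributions to (5.1) and (5.2) are within the stated bounds. We now work on $\{M\le\kappa\}$, an event that does not involve $U_i$.

(ii) Put

$$\ell=(r^--l^-)+(r^+-l^+)+(\tilde r-\tilde l),\qquad d^0=l^--\tilde l,\qquad R^0=\psi(U_i-l^-)-\psi_i+f_0l^- .$$

Every solution has $l^-\le\hat u_i\le r^+$, and $(r^+-l^-)+(\tilde r-\tilde l)\le\ell$. It follows that

$$|d_i|\vee|d^0|\le2M,\qquad |d_i-d^0|\le\ell,\qquad |R_i-R^0|\le I(l^-\le U_i\le r^+)+f_0\ell .$$

Since $f$ is bounded and Lipschitz, $E_i|R^0|\le CM$ and $|E_iR^0|\le CM^2$. Write

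$$d_iR_i=d_i(R_i-R^0)+(d_i-d^0)R^0+d^0R^0 .$$

Taking conditional expectations, we obtain

$$E_i(d_iR_i)\le C(M\ell+M^3),\qquad E_iI(\hat u_i=U_i)\le C\ell. \tag{5.6}$$

(iii) Let $\Psi:\mathbb R^3\to\mathbb R$ be nondecreasing in each coordinate. Then $\Psi(v_i)$ is nondecreasing in $y$, and

$$E_i\psi_i\Psi(v_i)=\tau(1-\tau)\{E_i(\Psi(v_i)\mid U_i\ge0)-E_i(\Psi(v_i)\mid U_i<0)\}\ge0.$$

This holds whether or not $M\le\kappa$. If $M\le\kappa$, then $v_i$ equals $v^L=(l^-,l^+,\tilde l)$ for $y<-\kappa$ and $v^R=(r^-,r^+,\tilde r)$ for $y>\kappa$. Therefore

$$E_i\psi_i\Psi(v_i)\ge c\{\Psi(v^R)-\Psi(v^L)\}. \tag{5.7}$$

First take $\Psi(v)=v^{(1)}+v^{(2)}+v^{(3)}$. The right side of (5.7) is $c\ell$, while (2.7) and (5.3) give

$$\Big|\sum_B\psi_i\Psi(v_i)\Big|\le CT_bm^{-1/2}[\psi]_B .$$

Both $T_b$ and $m^{-1/2}[\psi]_B$ have bounded moments of every order. With (5.6), this proves (5.2).

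Next take $\Psi(v)=|v|(v^{(1)}+v^{(2)}+v^{(3)})$. Each partial derivative is at least $|v|/2$, because

$$v^{(1)}(v^{(1)}+v^{(2)}+v^{(3)})\ge-\tfrac14(v^{(2)}+v^{(3)})^2\ge-\tfrac12|v|^2 .$$

The average of $|v|$ along the segment from $v^L$ to $v^R$ is at least $cM$. Hence $\Psi(v^R)-\Psi(v^L)\ge cM\ell$. On the other hand, (2.7) and (5.3) give

$$\Big|\sum_B\chi_i\psi_i\Psi(v_i)\Big|\le C\bar\chi\,T_b^2m^{-1}[\psi]_B .$$

Since $\chi_i$ does not depend on $U_i$, (5.6) and (5.7) bound the left side of (5.1), apart from the negligible part, by

$$CE\Big\{\bar\chi\Big(T_b^2m^{-1}[\psi]_B+\sum_B\min(M_i,\kappa)^3\Big)\Big\}.$$

The Cauchy–Schwarz inequality, (3.4) and (5.5) now give (5.1). □

**THEOREM 5.1.** *Assume model (1.1) and conditions* F, G *and* L. *Let $p$ be the number of observations interpolated by $\hat g$, and let $N$ be its number of breakpoints. Then*

$$Ep\le Cn/m,\qquad P(N\ge cn/m)\to1 .$$

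*If $\hat g$ is chosen to be an extreme point of the solution set, then $N+2\le p$, so both have exact order $n/m$ in probability.*

**PROOF.** The first bound follows by summing (5.2). The second follows from Lemma 4.1, (3.6) and the law of large numbers for the independent events $\mathcal G_b$.

The linear splines with the breakpoints of $\hat g$ form a space of dimension $N+2$. If $p<N+2$, some nonzero $h$ in this space vanishes at all interpolated points. The objective at $\hat g+th$ is then linear in $t$ near zero, and hence constant there. So $\hat g$ is not extreme. □

For $\lambda\asymp n^{1/5}$, this replaces the exponent $11/15$ in Lemma 3.1 of Portnoy (1997) by $1/5$.

## 6. Proof of the representation.

We first localize the mean square bound.

**PROPOSITION 6.1.** *For every block $B$, including those at the boundary,*

$$E\sum_{i\in B}d_i^2\le Cm^{-1/2}. \tag{6.1}$$

**PROOF.** Let $B=B_{b_0}$. Choose a smooth nondecreasing function $\zeta$ equal to 0 on $(-\infty,1/3]$ and to 1 on $[2/3,\infty)$, and a small constant $\eta\in(0,1/2)$. Set $\chi=1$ on $B_{b_0}$ and $\bar\chi_{b_0}=\bar\chi_{b_0+1}=1$. For $b>b_0$ and $i\in B_b$, define

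$$\chi_i=\bar\chi_b\Big\{1-\eta I(\mathcal G_{b-1})\,\zeta\Big(\frac{i-i_b}{m}\Big)\Big\},\qquad \bar\chi_{b+1}=\bar\chi_b\{1-\eta I(\mathcal G_{b-1})\}.$$

Use the mirror construction, with $\mathcal G_{b+1}$, for $b<b_0$, and extend $\chi$ as a constant beyond each end. On each block, $\chi$ is monotone and determined by errors outside that block. Independence of the $\mathcal G_b$ gives

$$E\bar\chi_b^2\le Ce^{-c\eta|b-b_0|}. \tag{6.2}$$

By (2.6), $0\le\sum\chi_jw_jDd_j=\sum d_iD(\chi w)_i$. Expanding by (2.8),

$$f_0\sum\chi_id_i^2\le\sum\chi_id_iR_i+\sum d_i\{\nabla\chi_i\nabla w_i+\nabla\chi_{i-1}\nabla w_{i-1}+w_iD\chi_i\}. \tag{6.3}$$

A block $b>b_0$ contributes to the last sum only if $\mathcal G_{b-1}$ occurs. In that case put $J=B_{b-1}\cup B_b$ and

$$\Xi=[R]_J+f_0\sum_J|d_i|.$$

By (2.6), any two values of $\nabla w$ within $J$ differ by at most $\Xi$. By (4.1), each of $\nabla w$ and $w$ takes both a nonnegative and a nonpositive value there. Hence $|\nabla w|\le\Xi$ and $|w|\le4m\Xi$ within $J$. The contribution of block $b$ is therefore at most

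$$C\eta\bar\chi_bm^{-1}\Xi\sum_{B_b}|d_i|\le C\eta\bar\chi_b\Big(m^{-1}[R]_J^2+\sum_Jd_i^2\Big).$$

Blocks $b<b_0$ are treated in the same way. Since $\bar\chi_b\le2\chi_i$ on $J$, a small fixed $\eta$ lets us absorb the terms in $d_i^2$ into the left side of (6.3). Thus

$$\frac{f_0}2\sum\chi_id_i^2\le\sum\chi_id_iR_i+Cm^{-1}\sum_b\bar\chi_b[R]_{B_b}^2 .$$

By (5.1) and (3.5), the right side has expectation at most $Cm^{-1/2}\sum_b(E\bar\chi_b^2)^{1/2}$. Now apply (6.2). □

The uniform bound rests on a deterministic lemma. Its last step is related to the diagonal dominance argument that bounds least squares projections onto linear splines in sup norm [Ciesielski (1963)].

**LEMMA 6.1.** *Let $d,R\in\mathbb R^n$ and a dual vector $w$ satisfy (2.6), with $|\nabla d|\le\Gamma$. Let $3\le k\le n/2$ be an integer. Suppose that $\{1,\dots,n\}$ is partitioned into intervals $J$ with $k\le|J|\le2k$ and $[R]_J\le\Omega$. Then*

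$$\max_i|d_i|\le C(\Omega/k+k\Gamma).$$

**PROOF.** On each $J$, let $\bar R$ be the least squares line fitted to $R$. By (2.7), $|\bar R|\le C\Omega/k$. For $j\in J$ put

$$e_j=\sum_{i\in J,\ i<j}(j-i)(R_i-\bar R_i).$$

Since $R-\bar R$ is orthogonal to lines on each $J$, this defines a dual vector with $De=R-\bar R$ and $e^*:=\max|e|\le Ck\Omega$. Thus $y=w-e$ is a dual vector with $Dy=\bar R-f_0d$ on $\{1,\dots,n\}$.

Changing all signs if necessary, assume $M:=\max|d|=\max d$. Suppose that $M>C_0(\Omega/k+k\Gamma)$ with $C_0$ large. Then

$$k\Gamma\le0.1M,\qquad |\bar R|\le0.1f_0M,\qquad e^*<0.1f_0Mk^2 .$$

Let $i$ be the first index with $d_i=M$. Either $i\in\{1,n\}$ or $Dd_i<0$. In both cases $w_i\le0$, and so $y_i\le e^*$.

At indices of $\{1,\dots,n\}$ within distance $k$ of $i$, we have $d\ge0.9M$ and $Dy\le-0.8f_0M$. Outside $\{1,\dots,n\}$ we have $Dy=0$. Since $k\le n/2$,

$$y_{i+k}+y_{i-k}=2y_i+\sum_{|q|<k}(k-|q|)Dy_{i+q}\le2e^*-0.4f_0Mk^2<-2e^* .$$

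Hence some $j\in\{i-k,i+k\}$ has $y_j<-e^*$. Necessarily $2\le j\le n-1$, and $d_j\ge0.9M$.

Let $s<j<t$ be the nearest indices at which $y\ge-e^*$, and let $\phi$ be the hat with these nodes. By (2.9), $\sum\phi\,Dy>0$, so $\sum\phi d<0.1M\sum\phi$.

Strictly between $s$ and $t$ we have $w<0$. By (2.6), $d$ is therefore concave on $[s,t]$, and $d\ge0.9M\phi-M(1-\phi)$ there. The second part of (2.9) gives

$$\sum\phi d\ge\big(1.9\cdot\tfrac23-1\big)M\sum\phi>0.2M\sum\phi,$$

a contradiction. □

**PROOF OF THEOREM 2.1.** (i) Summing (6.1) over the blocks gives (2.2). For (2.1), use Proposition 4.1. With probability as close to 1 as desired when $\delta$ is small, $\hat g-\tilde g$ is linear on the part of $[0,1]$ within $\delta m/n$ of $x$. Let $S$ be the sum of $d_i^2$ over that interval. By linearity,

$$|\hat g(x)-\tilde g(x)|^2\le C(\delta m)^{-1}S,\qquad |\hat g'(x)-\tilde g'(x)|^2\le Cn^2(\delta m)^{-3}S .$$

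Since $S=O_p(m^{-1/2})$ by (6.1), this proves (2.1).

(ii) Let $\mathcal S$ be the $\sigma$-field of the signs, and fix $B=B_b$. All bounds below are uniform in $b$. On $\mathcal G_b$, let $\phi$ be the $\mathcal S$-measurable hat with the nodes $j_1,j_2,j_3$ of Lemma 4.1. By (2.9) and (4.1), $\sum\phi\,Dw\le0$, that is,

$$f_0\sum\phi_id_i\ge\sum\phi_iR_i. \tag{6.4}$$

Put $R_i^*=\psi(U_i-\tilde u_i)-\psi_i+f_0\tilde u_i$. By (6.1), $E\sum_B|d_i|\le Cm^{1/4}$. Apply Lemma 3.2 to $\hat u$ and $\tilde u$ with $\mu=m^{1/3}$, and use $T_b=O_p(1)$. This gives

$$[R-R^*]_B=O_p(m^{5/24})=o_p(m^{1/4}). \tag{6.5}$$

For a large constant $K$, the event

$$\mathcal A=\mathcal G_b\cap\Big\{\|\tilde u\|_B\le K,\quad[\psi]_B\le Km^{1/2},\quad E\Big(\sum_B|d_i|\,\Big|\,\mathcal S\Big)\le Km^{1/4}\Big\}$$

belongs to $\mathcal S$ and has probability at least $c$. Given $\mathcal S$, the variables $\psi(U_i-\tilde u_i)-\psi_i$ are independent. Each is $-\operatorname{sign}(\tilde u_i)$ times a Bernoulli variable with success probability

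$$f_0\tilde u_i^+\Big(1+\frac{\psi_i}{1-\tau}\Big)+f_0\tilde u_i^-\Big(1-\frac{\psi_i}{\tau}\Big)+O(\tilde u_i^2).$$

By (2.7), on $\mathcal A$ the sum $\sum\phi_iR_i^*$ has conditional mean $O(1)$ and conditional variance $f_0\sum\phi_i^2|\tilde u_i|+O(1)$. Since $\phi\ge c$ on $J_{b2}$, Lemma 4.1 shows that this variance lies between $cm^{1/2}$ and $Cm^{1/2}$. The summands are bounded, so the Berry–Esseen theorem gives

$$P\Big(\sum\phi_iR_i^*\ge f_0(2K+3)m^{1/4}\,\Big|\,\mathcal S\Big)\ge c\qquad\text{on }\mathcal A .$$

Let $X=m^{-1/4}\sum\phi_id_i$. By (6.4) and (6.5), $P(X\ge2K+2\mid\mathcal S)\ge c/2$ on $\mathcal A$, apart from a set of probability $o(1)$. Markov's inequality gives $P(X\le2K\mid\mathcal S)\ge1/2$ on $\mathcal A$. Thus $X$ differs from any $\mathcal S$-measurable variable by at least 1, with probability bounded away from zero. Since $0\le\phi\le1$, every $\mathcal S$-measurable vector $h$ satisfies $E\sum_B|d_i-h_i|\ge cm^{1/4}$.

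Now draw $i$ uniformly from $\{1,\dots,n\}$, independently of everything else, and put $\Delta=m^{3/4}d_i$. We have shown that $E\Delta^2\le C_1$, and that $E|\Delta-\Theta|\ge c_1$ for every function $\Theta$ of $i$ and the signs. Take $\Theta=m^{3/4}(H_i-\tilde g(x_i))$, and apply the lower bound to $\Theta$ truncated at $\pm K_1$. Truncating $\Delta$ as well gives

$$c_1\le C_1/K_1+E\min(|\Delta-\Theta|,2K_1).$$

With $K_1=2C_1/c_1$ we obtain $P(|\Delta-\Theta|\ge c_1/4)\ge c_1/(8K_1)$, which is (2.3).

(iii) Work on the event (3.6), and let $k=\lceil m^{5/6}(\log n)^{-1/3}\rceil$. Split each block into intervals of between $k$ and $2k$ indices. Lemma 6.1 applies with

$$\Gamma=C(\log n)^2m^{-3/2},\qquad \Omega=C(\log n)^{3/2}m^{-1/4}k^{1/2}.$$

Both $\Omega/k$ and $k\Gamma$ are at most $Cm^{-2/3}(\log n)^{5/3}$. Piecewise linearity extends the bound from the design points to $[0,1]$. □

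**PROOF OF COROLLARY 2.1.** The $\psi_i$ are i.i.d., bounded and centered, with variance $\tau(1-\tau)$. By Komlós, Major and Tusnády (1976), they can be coupled with the $Z_i$ so that $\max_{j\le n}|\sum_{i\le j}(\psi_i-Z_i)|\le C\log n$ with probability tending to 1. Let $g^\circ$ be the solution of (1.3) based on the $Z_i$.

The least squares part of Lemma 3.1 uses only a sub-Gaussian maximal inequality, so it also applies to $g^\circ$. The difference $\tilde g-g^\circ$ satisfies (2.6) with $R_i=\psi_i-Z_i$. Lemma 6.1 with $k=\lceil m^{3/4}\rceil$ gives $\sup|\tilde g-g^\circ|\le Cm^{-3/4}(\log n)^2$ for all admissible $\lambda$, with probability tending to 1. This is of smaller order than the bound in (2.4). □
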